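# SHARP ERROR CONSTANTS FOR WALSH TRUNCATION IN CONSTRAINED MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A function with values in a convex body $U\subset\mathbf R^m$ is approximated in $L^2$ by a combination of the first $n$ Walsh functions, also required to take its values in $U$. The worst-case ratio $C_n$ of the constrained error to the unconstrained error is determined for every $n$ and every $U$, up to factors depending only on $U$. Its order is an explicit function of the binary digits of $n$. The largest values of $C_n$ have order $n^{1/4}$ if $U$ is a polytope (for example an interval), and order $n^{1/2}$ otherwise. The same constant is the best bound for the Lagrange multipliers of the truncated problem. The growth disappears if a fixed tolerance is allowed in the constraint.

## 1. Introduction

A minimization problem over a function space can be made finite by truncating an orthogonal expansion of the variable. Craven [4] studied truncation to $n$ terms, with Walsh series as the model. One of his hypotheses, (H1), asks that the truncation of a feasible point should approach the feasible set of the truncated problem. For a constraint $x(t)\in U$, with $U$ closed and convex, and $n$ a power of 2, truncation is an averaging. It then preserves the constraint, and feasibility costs nothing. What does feasibility cost for the other values of $n$?

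For an example, let $U$ be the unit disc and $n=2^N+1$. The truncated variable is $y+r_Nz$, where $y$ is constant on dyadic intervals of length $2^{-N}$, $r_N$ is a Rademacher function, and $z\in\mathbf R^2$. Let $J$ be one of these intervals, and $\delta:=2^{-N/2}$. The function $(0,\delta)1_J+r_N(1,0)$ is within $\delta^3/2$, in $L^2$, of a function with values in $U$. But a feasible $y+r_Nz$ satisfies $|y|^2+|z|^2\le1$, so either $|y|\le\delta/2$ on $J$, or $|z|\le1-\delta^2/8$. In both cases its distance from the given function is at least $\delta^2/8$. One extra coefficient has thus produced a ratio of order $n^{1/2}$.

Theorem 1 finds the order of the worst ratio $C_n$, for all $n$ and all convex bodies (compact convex sets with nonempty interior). For a polytope it is $2^{\kappa/2}$, where $\kappa$ is the largest integer such that the binary expansion of $n$ contains $\kappa$ ones, then $\kappa$ zeros, then a one, not necessarily adjacent. For a centrally symmetric body which is not a polytope it is $2^{z/2}$, where $z$ counts the zeros between the first and last ones. Every other body follows either this second rule or a slight variant.

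The classical constant attached to Walsh truncation is the Lebesgue constant, which is comparable to the number of digit changes in $n$, and so is $O(\log n)$ (see [5], [10]). It does not control $C_n$: the worst cases below have bounded Lebesgue constants. The qualitative approximation of convex constraint sets is studied in [7], and bound-constrained polynomial approximation in [1], [12]. The closest quantitative results are those of Bourgain [3] and of Kislyakov and Kruglyak [8], where Calderón–Zygmund decompositions give approximations from a subspace with a uniform bound preserved *up to a constant factor*. Section 7 gives the corresponding statement here. The order of $C_n$ when the constraint is kept exactly does not seem to have been considered.

## 2. The truncated problem

Let $L^2:=L^2([0,1),\mathbf R^m)$, and $r_k(t):=(-1)^{\lfloor2^{k+1}t\rfloor}$ for $k\ge0$. The Walsh function $w_j$ is the product of those $r_k$ for which $2^k$ occurs in the binary expansion of $j$. Let $P_n$ be the orthogonal projection onto
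$$V_n:=\Big\{\sum_{j<n}c_jw_j:\ c_j\in\mathbf R^m\Big\}.$$
For a convex body $U\subset\mathbf R^m$, let
$$\Gamma:=\{x\in L^2:\ x(t)\in U\text{ a.e.}\},\qquad \Delta_n:=\Gamma\cap V_n .$$
Define $C_n=C_n(U)\ge1$ as the least constant for which
$$(\forall x\in\Gamma)\qquad d(x,\Delta_n)\le C_n\|x-P_nx\|.$$
Equivalently, $d(P_nx,\Delta_n)\le(C_n^2-1)^{1/2}\|x-P_nx\|$, which is the quantitative form of (H1).

Since $V_n$ contains the constants, it may be assumed that $0\in\operatorname{int}U$. Let $D$ be the diameter of $U$. The letter $c$ denotes positive constants depending only on $U$, and $\asymp$ denotes equality up to such factors. Write
$$n=2^{k_1}+\dots+2^{k_s},\qquad k_1<\dots<k_s=:N,\qquad A:=\{k_1,\dots,k_s\}.$$
Let $a_i:=k_i-k_1-(i-1)$, the number of zero digits between positions $k_1$ and $k_i$.

A dyadic interval has *level* $k$ if its length is $2^{-k}$. Let $S\supset V_n$ be the finite-dimensional space of functions constant on intervals of level $N+1$. Denote by $\mathcal N_U(p)$ the outward normal cone of $U$ at $p$. Call $\mu\in S$ *normal* to $v\in\Delta_n$ if $\mu(t)\in\mathcal N_U(v(t))$ for all $t$.

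**LEMMA 1.** *For $C\ge1$, the following are equivalent:*

(i) $C_n\le C$;

(ii) $d(y,\Delta_n)\le C\,d(y,\Gamma)$ *for all* $y\in V_n$;

(iii) *whenever $g\in V_n$ and $v$ maximizes $\langle g,\cdot\rangle$ on $\Delta_n$, there is $\mu$ normal to $v$ with $P_n\mu=g$ and $\|\mu\|\le C\|g\|$.*

PROOF. Assume (i). For $y\in V_n$ and $x\in\Gamma$,
$$d(y,\Delta_n)\le\|y-P_nx\|+(C^2-1)^{1/2}\|x-P_nx\|\le C\|y-x\|,$$
which gives (ii).

Assume (ii). For $g,v$ as in (iii) and $y\in V_n$,
$$\langle g,y-v\rangle\le\|g\|\,d(y,\Delta_n)\le C\|g\|\,d(y,\Gamma).$$
By the Hahn–Banach theorem, there is $\mu\in S$ with $P_n\mu=g$ and $\langle\mu,y-v\rangle\le C\|g\|\,d(y,\Gamma)$ for all $y\in S$. Hence $\mu$ is normal to $v$, and $\|\mu\|\le C\|g\|$.

Assume (iii). Given $x\in\Gamma$, let $v$ be the point of $\Delta_n$ nearest to $P_nx$, and let $g:=P_nx-v$. Then
$$0\ge\langle\mu,x-v\rangle=\|g\|^2+\langle\mu-g,x-P_nx\rangle,\qquad \|\mu-g\|\le(C^2-1)^{1/2}\|g\|.$$
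So $\|g\|\le(C^2-1)^{1/2}\|x-P_nx\|$, which is (i). ∎

REMARKS. This duality between an error bound and a multiplier bound is of a known type; see [2].

The lemma does not need $U$ to be bounded. For $U=[0,\infty)$, the constraint cone of [4], it gives $C_n\le\sqrt2$ for all $n$. Indeed, adding to $y\in V_n$ the maximum of its negative part on each interval of level $N$ produces a point of $\Delta_n$, at distance at most $\sqrt2\,d(y,\Gamma)$ from $y$. So the growth found below for an interval needs both of its bounds.

## 3. Dyadic value functions

Let $E_k$ denote averaging over the intervals of level $k$. Then $E_{k+1}-E_k$ projects onto the span of $\{w_j:2^k\le j<2^{k+1}\}$. Now $j<n$ exactly when the highest binary digit in which $j$ and $n$ differ has its position in $A$. Hence multiplication by $w_n$ carries $V_n$ isometrically onto the range $X$ of
$$P:=\sum_{k\in A}(E_{k+1}-E_k).$$
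(This is Paley's classical description of the partial sums; see [10].) The constraint becomes
$$v(t)\in K(t):=w_n(t)U .$$
Lemma 1 will be used in these variables, with *normal* meaning $\mu(t)\in\mathcal N_{K(t)}(v(t))$. All functions in Sections 3 to 5 belong to $S$, or are restrictions of such functions.

Let $I$ have level $k\le N$. Write $x_I$ for the mean of $x$ on $I$, and $\langle\cdot,\cdot\rangle_I$, $\|\cdot\|_I$ for the inner product and norm with measure $dt/|I|$. On functions on $I$, let
$$P_I:=\sum_{j\in A,\ j\ge k}(E_{j+1}-E_j),$$
with range $X_I$. Call $v$ *admissible* on $I$ if $v-v_I\in X_I$ and $v(t)\in K(t)$ on $I$. A feasible $v\in X$ is admissible on every such $I$. If $k\notin A$, an admissible function has the same mean on both halves of $I$. For $v,v'$ admissible on $I$, and any $\mu$,
$$\langle\mu,v'-v\rangle_I=\mu_I\cdot(v'_I-v_I)+\langle P_I\mu,v'-v\rangle_I. \tag{1}$$

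Define the symmetric convex body $B:=\frac12(U-U)$. Each interval of level $N$ has $K=U$ on one half and $K=-U$ on the other. So the mean of an admissible function lies in $B$. Conversely, each $u=\frac12(p-q)\in B$, with $p,q\in U$, is the mean of the admissible function
$$\hat u:=u+\tfrac12w_n(p+q).$$

For $g\in X_I$, define
$$F(u)=F_{I,g}(u):=\min\{-\langle g,v\rangle_I:\ v\text{ admissible on }I,\ v_I=u\}\qquad(u\in B),$$
and $F:=+\infty$ outside $B$. This function is convex and lower semicontinuous.

**LEMMA 2.** *Let $v$ be admissible on $I$, $g\in X_I$ and $\eta\in\mathbf R^m$. There is $\mu$, normal to $v$ on $I$, with $\mu_I=\eta$ and $P_I\mu=g$, if and only if $v$ attains the minimum defining $F(v_I)$ and $\eta\in\partial F(v_I)$.*

PROOF. The second condition says that $\langle\eta+g,v'-v\rangle_I\le0$ for all admissible $v'$. The admissible set is the intersection of the subspace $\mathbf R^m+X_I$ with the convex set $\{x:(\forall t\in I)\ x(t)\in K(t)\}$, which has $0$ as an interior point. So its normal cone at $v$ is the sum of the two normal cones [9, Corollary 23.8.1]. This gives the first condition, and conversely. ∎

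Two intervals of the same level can be identified by a translation, followed if necessary by an interchange of the halves of every subinterval of level $N$. This identification preserves $K$, $X_I$ and means. So there is a least $\lambda_i\in[0,\infty]$ such that, for $I$ of level $k_i$, every $F_{I,g}$ has Lipschitz constant $\lambda_i\|g\|_I$ on $B$, and $\lambda_i$ does not depend on $I$.

Two standard facts will be needed.

(F1) The least Lipschitz constant of $F$ on $B$ is the supremum of $|\nabla F|$ over the points of $\operatorname{int}B$ where $F$ is differentiable. It is also the supremum of the norms of all subgradients at interior points. (The boundary values of $F$ are limits along segments from the interior.)

(F2) If $F$ has Lipschitz constant $\Lambda$ on $B$, then for each $u\in B$,
$$\partial F(u)=Z+\mathcal N_B(u),$$
where $Z$ is a set of vectors of norm at most $\Lambda$. For $F$ is the sum of the indicator function of $B$ and the convex $\Lambda$-Lipschitz function $u\mapsto\min_{u'\in B}[F(u')+\Lambda|u-u'|]$.

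## 4. Bounds for the multipliers

The first estimate shows that each zero digit can enlarge a multiplier only by a factor of about $\sqrt2$. Write $\sigma_I:=\|P_I\mu\|_I$. At any fixed level, $\sum_I|I|\sigma_I^2\le\|P\mu\|^2$.

**LEMMA 3.** *Let $v\in X$ be feasible, let $\mu$ be normal to $v$, and let $g:=P\mu$. Then*
$$\|E_{k_i}\mu\|\le c\,2^{a_i/2}\|g\|\qquad(1\le i\le s).$$

PROOF. Use the norm $|\eta|_*:=\max_{u\in B}\eta\cdot u\le D|\eta|$, and let $\|\cdot\|_*$ be the corresponding $L^2$ norm. For $I$ of level at most $N$, apply (1) with $v'=\hat u$, where $u\in B$ maximizes $\mu_I\cdot u$. The left side of (1) is nonpositive, and $\|v'-v\|_I\le D$. Hence
$$|\mu_I|_*\le\mu_I\cdot v_I+D\sigma_I. \tag{2}$$
Since $E_{k_1}v=0$, this gives $\|E_{k_1}\mu\|_*\le D\|g\|$.

Let $I$ have level $k<N$, with $k\notin A$, and halves $I',I''$. Then $v_{I'}=v_{I''}=v_I\in B$, and $\sigma_{I'}^2+\sigma_{I''}^2=2\sigma_I^2$. Adding (2) for the two halves,
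$$|\mu_{I'}|_*+|\mu_{I''}|_*\le2\big(|\mu_I|_*+D\sigma_I\big).$$
The sum of the squares of the terms on the left is at most the square of their sum. Therefore
$$\|E_{k+1}\mu\|_*\le\sqrt2\,\big(\|E_k\mu\|_*+D\|g\|\big).$$

If instead $k,\dots,l-1$ all lie in $A$, then $E_l\mu-E_k\mu=E_lg-E_kg$, and so
$$\|E_l\mu\|_*\le\|E_k\mu\|_*+D\|g\|.$$

Thus the bound, in units of $D\|g\|$, is $2$ after the first run of ones. Each zero, together with any run of ones following it, changes a bound $y$ into $\sqrt2(y+1)+1$. This multiplies $y+6$ by at most $\sqrt2$. Hence $\|E_{k_i}\mu\|_*\le8D\,2^{a_i/2}\|g\|$. ∎

**LEMMA 4.** *For $1\le i\le s$,*
$$C_n^2\le c\,2^{a_i}+\sum_{j>i}\lambda_j^2 .$$

PROOF. Assume that the sum is finite. Let $g\in X$, and let $v$ maximize $\langle g,\cdot\rangle$ over the feasible points of $X$. By the normal cone formula used in Lemma 2, some $\mu$ normal to $v$ has $P\mu=g$. Modify $\mu$ successively for $j=i+1,\dots,s$, as follows.

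Let $I$ have level $k_{j-1}+1$, and let $J$ range over its subintervals of level $k_j$. None of the levels $k$ with $k_{j-1}<k<k_j$ belongs to $A$, so $v_J=v_I$ for all $J$. Write $F_J:=F_{J,P_Jg}$. By Lemma 2, $\mu_J\in\partial F_J(v_I)$. By (F2),
$$\mu_J=\zeta_J+\nu_J,\qquad|\zeta_J|\le\lambda_j\sigma_J,\qquad\nu_J\in\mathcal N_B(v_I),$$
and also $\zeta_J+\nu\in\partial F_J(v_I)$, where $\nu\in\mathcal N_B(v_I)$ is the average of the $\nu_J$. By Lemma 2, $\mu$ can be replaced on each $J$ by a function normal to $v$, with mean $\zeta_J+\nu$ and with the same $P_J\mu$. Do this for every $I$.

The replacement changes neither $E_{k_{j-1}+1}\mu$ nor $P\mu$. Afterwards,
$$\|E_{k_j}\mu-E_{k_{j-1}+1}\mu\|^2\le\sum_J|J|\,|\zeta_J|^2\le\lambda_j^2\|g\|^2,$$
and later replacements leave this difference unchanged. For the final $\mu$, orthogonality gives
$$\|\mu\|^2\le\|E_{k_i}\mu\|^2+\|g\|^2+\sum_{j>i}\lambda_j^2\|g\|^2 .$$
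Now apply Lemmas 3 and 1. ∎

For the converse, the zero digits are used to confine a badly conditioned subproblem to a small set.

**LEMMA 5.** *For $2\le i\le s$,*
$$C_n^{-2}\le2^{-a_i-1}+\lambda_i^{-2}.$$

PROOF. Let $0<\Lambda<\lambda_i$. By (F1), on an interval $J_0$ of level $k_i$ there are $g^0\in X_{J_0}$ and $u\in\operatorname{int}B$ such that $F=F_{J_0,g^0}$ has a gradient $\eta$ at $u$, with $|\eta|>\Lambda\|g^0\|_{J_0}$. Let $v^0$ attain $F(u)$. By Lemma 2, some $\mu^0$ normal to $v^0$ has mean $\eta$ and $P_{J_0}\mu^0=g^0$.

Let $T$ be the set where $r_{k_1}=1$, and also $r_k=1$ for all $k\notin A$ with $k_1<k<k_i$. It is a union of intervals of level $k_i$, with measure $\tau:=2^{-a_i-1}$. On each of these intervals let $v,\mu$ be copies of $v^0,\mu^0$. On each other interval of level $k_i$, let $\mu=0$, and let $v$ be an admissible function with mean $r_{k_1}u$. Then $E_{k_i}v=r_{k_1}u$, so $v\in X$. Also $\mu$ is normal to $v$. Hence $v$ maximizes $\langle g,\cdot\rangle$ over the feasible points of $X$, where $g:=P\mu$.

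Now $E_{k_i}\mu=\eta1_T$. Expand $1_T$ as a product of factors $(1+r_k)/2$. The only resulting term whose highest Rademacher index lies in $A$ is $\tau r_{k_1}$. Therefore
$$\|g\|^2=\tau^2|\eta|^2+\tau\|g^0\|_{J_0}^2\le\tau|\eta|^2(\tau+\Lambda^{-2}).$$

Let $\mu'$ be any function normal to $v$ with $P\mu'=g$. By Lemma 2, its mean on each interval of level $k_i$ in $T$ belongs to $\partial F(u)=\{\eta\}$. So $\|\mu'\|^2\ge\tau|\eta|^2$. Lemma 1 gives $C_n^{-2}\le\tau+\Lambda^{-2}$. Let $\Lambda\uparrow\lambda_i$. ∎

## 5. Lipschitz constants

It remains to estimate the $\lambda_i$. The shape of $U$ enters here.

**LEMMA 6.** *For every convex body, $\lambda_i^2\ge2^{s-i}-1$.*

PROOF. Let $i<s$, and let $I$ have level $k_i$. Let $T\subset I$ be the set where $r_{k_j}=1$ for $i\le j<s$. Its relative measure is $\epsilon:=2^{i-s}$. Let $e$ be an extreme point of $B$, and
$$g:=(\epsilon-1_T)e\in X_I,\qquad\|g\|_I=|e|\sqrt{\epsilon(1-\epsilon)}.$$
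An admissible function with mean $e$ has mean $e$ on every subinterval of level $N$, because $e$ is extreme. Since $g$ is constant on these subintervals, $F(e)=0$.

The function $v:=1_{I\setminus T}\,\hat e$ is admissible, with mean $(1-\epsilon)e$, and $\langle g,v\rangle_I=\epsilon(1-\epsilon)|e|^2$. Hence $\epsilon(1-\epsilon)|e|^2\le\lambda_i\|g\|_I\,\epsilon|e|$. Thus $\lambda_i^2\ge(1-\epsilon)/\epsilon$. ∎

For polytopes this order is exact. A direct use of Hoffman's error bound would lose a constant factor at every digit one. The next proof pays that factor only when a face drops in dimension, which happens at most $m$ times along a chain of intervals.

**LEMMA 7.** *If $U$ is a polytope, then $\lambda_i^2\le c\,2^{s-i}$.*

PROOF. The polytopes $U$, $-U$ and $B$ have finitely many normal cones. By Hoffman's theorem [6], there is $M\ge1$ such that any two of these cones satisfy
$$(\forall\eta)\qquad d(\eta,\mathcal N'\cap\mathcal N'')\le M\big[d(\eta,\mathcal N')+d(\eta,\mathcal N'')\big]. \tag{3}$$

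Let $v$ be admissible, and $\mu$ normal to $v$, on an interval $I$ of level $k\le N$. Let $f_I$ be the dimension of the smallest face of $B$ containing $v_I$. Let $b$ be the number of elements of $A$ which are at least $k$. It will be shown, by downward induction on $k$, that
$$\delta_I:=d\big(\mu_I,\mathcal N_B(v_I)\big)\le(2M)^{f_I+1}(2^b-1)^{1/2}\sigma_I. \tag{4}$$
Denote the halves of $I$ by $I',I''$, and the means of $\mu$ on them by $\mu_I\pm h$.

If $k=N$, then $v$ takes values $p\in U$ and $-q\in-U$, and
$$\mathcal N_B(v_I)=\mathcal N_U(p)\cap\mathcal N_{-U}(-q).$$
Also $|h|=\sigma_I$. So (3) gives $\delta_I\le2M\sigma_I$.

If $k\notin A$, the intervals $I,I',I''$ have the same mean of $v$, and the same $b$. Then (4) follows from $2\delta_I\le\delta_{I'}+\delta_{I''}$ and $\sigma_{I'}+\sigma_{I''}\le2\sigma_I$.

If $k\in A$ and $k<N$, then $\sigma_I^2=|h|^2+\frac12(\sigma_{I'}^2+\sigma_{I''}^2)$. By the inductive hypothesis and the Cauchy–Schwarz inequality,
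$$
\begin{aligned}
d\big(\mu_I,\mathcal N_B(v_{I'})\big)&\le(2M)^{f_{I'}+1}\big[(2^{b-1}-1)^{1/2}\sigma_{I'}+|h|\big]\\
&\le(2M)^{f_{I'}+1}(2^b-1)^{1/2}\sigma_I,
\end{aligned}\tag{5}
$$
and likewise for $I''$. Since $v_I$ is the midpoint of $v_{I'}$ and $v_{I''}$, their smallest faces lie in that of $v_I$, and
$$\mathcal N_B(v_I)=\mathcal N_B(v_{I'})\cap\mathcal N_B(v_{I''}).$$
If one of the two faces equals that of $v_I$, then so does its normal cone, and (5) is already (4). Otherwise $f_{I'},f_{I''}\le f_I-1$, and (3) with (5) gives (4).

Finally, let $k=k_i$, $u\in\operatorname{int}B$ and $\eta\in\partial F_{I,g}(u)$. Then $\mathcal N_B(u)=\{0\}$, so Lemma 2 and (4) give
$$|\eta|\le(2M)^{m+1}2^{(s-i+1)/2}\|g\|_I.$$
Apply (F1). ∎

For $u\in B$, let
$$Y_U(u):=(U-u)\cap(U+u).$$
Say that $U$ has *Lipschitz intersections* if $Y_U$ is Lipschitz on $B$ in the Hausdorff metric. The next lemma is related to the characterization of polyhedra by their parallel sections, due to Walkup and Wets [11].

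**LEMMA 8.** *The constant $\lambda_s$ is the Lipschitz constant of $Y_U$. If $U$ is not a polytope and $s\ge2$, then $\lambda_{s-1}=\infty$. A centrally symmetric body which is not a polytope does not have Lipschitz intersections.*

PROOF. On an interval of level $N$, the admissible functions with mean $u$ are $u+w_ny$, with $y\in Y_U(u)$. For $g=w_nh$, therefore, $-F(u)$ is the support function of $Y_U(u)$ at $h$. This proves the first statement.

On an interval of level $k_{s-1}$, take $g=r_{k_{s-1}}h$. Then
$$-F(u)=\max\{h\cdot y:\ u\pm y\in B\},$$
the support function of $Y_B(u)$. So $\lambda_{s-1}$ is at least the Lipschitz constant of $Y_B$. A centrally symmetric $U$ is a translate of $B$. It thus suffices to show that $U$ is a polytope whenever $Y_B$ has a finite Lipschitz constant $\lambda$.

Let $e$ be an extreme point of $B$. Then $Y_B(e)=\{0\}$, so $u\pm y\in B$ implies $|y|\le\lambda|u-e|$. Let $Q$ be the closed convex cone generated by $B-e$. By scaling, $|\alpha-\beta|\le\lambda|\alpha+\beta|$ for $\alpha,\beta\in Q$. Hence
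$$|\alpha+\beta|\ge2|\alpha|/(1+\lambda).$$

Let $\xi$ be the point of least norm in the convex hull of the unit vectors of $Q$. It is a convex combination of $m+1$ of them, and one weight is at least $1/(m+1)$. Hence
$$|\xi|\ge\rho:=\frac{2}{(1+\lambda)(m+1)}.$$
Also $\xi\cdot\theta\ge|\xi|^2$ for each unit vector $\theta\in Q$. So $\mathcal N_B(e)$ contains the ball with centre $-\xi/|\xi|$ and radius $\rho$. Normal cones at distinct points have disjoint interiors, and only finitely many disjoint open balls of radius $\rho$ can be centred on the unit sphere. So $B$ has finitely many extreme points, and is a polytope.

The support functions of $U$ and $-U$ are convex, and their sum is linear on each normal cone of $B$. So each of them is linear there, and $U$ is a polytope. ∎

REMARK. Symmetry cannot be omitted from the last statement: a circular sector of angle $\omega<\pi/2$ has Lipschitz intersections. By Lemma 2 and (F1), it suffices to show that
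$$|\alpha-\beta|\le c|\alpha+\beta|\qquad\big(\alpha\in\mathcal N_U(p),\ \beta\in\mathcal N_U(q)\big)$$
whenever $\mathcal N_U(p)\cap-\mathcal N_U(q)=\{0\}$. If neither point lies on the open arc, there are only finitely many pairs of cones, and compactness applies. If $p$ lies on the open arc, then $-\mathcal N_U(p)$ lies in the normal cone at the apex, so $q$ is not the apex. The angle between $-\alpha$ and $\beta$ is then at least $\pi/2-\omega$.

## 6. Error of the constrained minimum

Read the binary expansion of $n$ from its leading digit. Define:

- $z(n):=a_s$, the number of zeros between the first and last ones, with $z(0):=0$;
- $\kappa(n)$, the largest $\kappa\ge0$ such that the word $1^\kappa0^\kappa1$ occurs as a subsequence of the digits. (The exponents denote repetition.)

**THEOREM 1.** *Let $U\subset\mathbf R^m$ be a convex body, and $2^N\le n<2^{N+1}$. The following hold, with constants depending only on $U$.*

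(a) *If $U$ is a polytope, then* $C_n\asymp2^{\kappa(n)/2}$.

(b) *If $U$ does not have Lipschitz intersections, in particular if it is centrally symmetric and not a polytope, then* $C_n\asymp2^{z(n)/2}$.

(c) *If $U$ has Lipschitz intersections but is not a polytope, then* $C_n\asymp2^{z(n-2^N)/2}$.

PROOF. (a) Let $\kappa:=\kappa(n)$, so $\kappa\le s-1$. Since $1^{\kappa+1}0^{\kappa+1}1$ does not occur, $a_{s-\kappa}\le\kappa$. Lemma 4 with $i=s-\kappa$, and Lemma 7, give $C_n^2\le c\,2^\kappa$.

If $\kappa\ge2$, take $i=s-\kappa+1\ge2$, for which $a_i\ge\kappa$. Lemmas 5 and 6 give
$$C_n^{-2}\le2^{-\kappa-1}+(2^{\kappa-1}-1)^{-1}\le5\cdot2^{-\kappa}.$$
If $\kappa\le1$, use $C_n\ge1$.

(b) Lemma 4 with $i=s$ gives the upper bound. By Lemma 8, $\lambda_s=\infty$, so Lemma 5 gives the lower bound when $s\ge2$. When $s=1$, $z(n)=0$.

(c) When $s=1$, $C_n=1$. Otherwise $z(n-2^N)=a_{s-1}$. By Lemma 8, $\lambda_s$ is a finite constant depending only on $U$, and $\lambda_{s-1}=\infty$. Take $i=s-1$ in Lemma 4, and also in Lemma 5 if $s\ge3$. When $s=2$, $a_{s-1}=0$. ∎

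Set $\alpha:=1/4$ if $U$ is a polytope, and $\alpha:=1/2$ for any other convex body.

**COROLLARY.** *For every convex body, $\max_{n\le M}C_n\asymp M^\alpha$. For each $\epsilon>0$, the integers $n$ with*
$$n^{\alpha/2-\epsilon}\le C_n\le n^{\alpha/2+\epsilon}$$
*have natural density one.*

PROOF. Always $2\kappa(n)\le N$ and $z(n)\le N$. The integers with expansions $1^j0^j1$ for polytopes, and $110^j1$ for other bodies, have $C_n\asymp n^\alpha$. Consecutive members of each family have bounded ratio. This proves the first statement.

For a uniformly random $n<2^L$, the law of large numbers shows that, with probability tending to one, every initial or final block of the $L$ digits contains half zeros and half ones, up to an error $o(L)$. Then $z(n)$ and $z(n-2^N)$ are $L/2+o(L)$, and $\kappa(n)=L/4+o(L)$. Apply Theorem 1. ∎

The next theorem applies these constants to minimization. It also shows that nearly the worst growth occurs for a single problem.

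**THEOREM 2.** *Let $U$ be a convex body.*

(a) *Let $f$ be continuous on $\Gamma$, and let $\bar x\in\Gamma$ satisfy, for positive constants $\gamma,\ell,\theta$,*
$$(\forall x\in\Gamma)\qquad\gamma\|x-\bar x\|^\theta\le f(x)-f(\bar x)\le\ell\|x-\bar x\|^\theta .$$
*Then each minimum point $\bar x_n$ of $f$ over $\Delta_n$ satisfies*
$$\|\bar x_n-\bar x\|\le(\ell/\gamma)^{1/\theta}C_n\|\bar x-P_n\bar x\|.$$

(b) *Given positive numbers $\epsilon_n\to0$, there is $\bar x\in\Gamma$ such that, for $f(x):=\int_0^1|x(t)-\bar x(t)|^2dt$ and infinitely many $n$,*
$$\|\bar x_n-\bar x\|\ge\epsilon_nn^\alpha\|\bar x-P_n\bar x\|>0 .$$

PROOF. For (a), compare $\bar x_n$ with the point of $\Delta_n$ nearest to $\bar x$.

For (b), note that $w_{2^lj+i}(t)=w_i(t)w_j(2^lt)$ for $i<2^l$, with $w_j$ extended periodically. So $V_{2^ln'}$ is the direct sum of rescaled copies of $V_{n'}$, one on each interval of level $l$.

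Choose levels $1=l_1<l_2<\cdots$ inductively, and let $I_j:=[2^{-l_j},2^{1-l_j})$. Given $l_j$, the Corollary supplies $n'$ with $C_{n'}>2$ and
$$C_{n'}\ge4\epsilon_{n_j}n_j^\alpha,\qquad\text{where } n_j:=2^{l_j}n'.$$
Choose $x\in\Gamma$ with $d(x,\Delta_{n'})\ge\frac12C_{n'}\|x-P_{n'}x\|>0$. It may be taken to be a dyadic step-function, since averaging at a high level preserves $P_{n'}x$ and does not increase $\|x-P_{n'}x\|$. Let $x_j$ be its rescaled copy on $I_j$, and zero elsewhere. Set $e_j:=\|x_j-P_{n_j}x_j\|>0$. Now take $l_{j+1}$ so large that $2^{l_{j+1}}>n_j$, that $x_j$ is constant on intervals of level $l_{j+1}$, and that $D^22^{1-l_{j+1}}\le e_j^2$.

The supports are disjoint, so $\bar x:=\sum x_j\in\Gamma$. The terms before $x_j$ belong to $V_{n_j}$, and the sum of those after it has norm at most $e_j$. Hence
$$e_j\le\|\bar x-P_{n_j}\bar x\|\le2e_j.$$
Restriction to $I_j$ gives $d(\bar x,\Delta_{n_j})\ge2\epsilon_{n_j}n_j^\alpha e_j$. This proves (b). ∎

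REMARKS. The case $\theta=1$ of (a) covers a Lipschitz objective with the linear growth condition of [4] holding throughout $\Gamma$. By Lemma 1, Theorem 1 also gives the exact worst-case size of the smallest multiplier for the truncated problem, relative to the projected gradient of the objective.

Convergence itself is not at issue, since $d(x,\Delta_n)\le\|x-P_{2^N}x\|$ for $x\in\Gamma$. In particular, an error bound $O(n^{-\beta})$ along the powers of 2 extends to all $n$. What the constraint can destroy is the gain from the $n-2^N$ additional coefficients.

## 7. Relaxing the constraint

The growth of $C_n$ depends on imposing the constraint exactly. The following is an adaptation of the Calderón–Zygmund argument used in [3] and [8].

**THEOREM 3.** *Let $U$ be a convex body of diameter $D$, and let $0<\epsilon\le D$. For every $n$ and every $x\in\Gamma$, there is $v\in V_n$ with*
$$(\forall t)\ \ d(v(t),U)\le\epsilon,\qquad\|x-v\|\le3D\epsilon^{-1}\|x-P_nx\|.$$

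PROOF. By orthogonality, it suffices to treat $E_{N+1}x$ in place of $x$. Use the variables of Section 3, and let $\rho:=x-Px$. Call an interval $I$ of level at most $N+1$ *bad* if $\|\rho\|_I>\epsilon$. If $[0,1)$ is bad, take $v=0$.

Otherwise, consider the parents of the maximal bad intervals, and let $J$ range over the maximal intervals among these parents. They are disjoint and not bad, they have level at most $N$, and
$$\sum|J|\le2\epsilon^{-2}\|\rho\|^2.$$
Outside these intervals $|\rho|\le\epsilon$; there set $v:=Px$. On $J$, set $v:=\hat u-\rho_J$, where $u:=x_J\in B$. Then $v$ and $Px$ have the same mean on $J$, and $v-Px\in X_J$ there. So $v\in X$.

Since $|\rho_J|\le\epsilon$, it follows that $d(v(t),K(t))\le\epsilon$ everywhere. Finally,
$$\|x-v\|^2\le\|\rho\|^2+(D+\epsilon)^2\sum|J|\le9D^2\epsilon^{-2}\|\rho\|^2. \qquad∎$$
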